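# Constructive breakdown of ℓ¹–ℓ⁰ equivalence: the sparsest counterexample a stable algorithm can find

Claude

*Autonomous unpublished manuscript*

## Abstract

For a random $n$ by $m$ matrix with unit-norm columns, $\ell^1$ minimization recovers every sufficiently sparse vector. Beyond a certain sparsity some vectors fail, although a typical vector is recovered until much later. We ask how sparse a failing vector can be if it has to be *constructed* from the matrix.

We work in the uniform spherical ensemble, letting $n\to\infty$ with $m/n\to A$, and then $A\to\infty$. Sparsity is measured in units of $n/(2\log A)$. In these units, failing vectors first exist at $1/e=0.3678\ldots$, and typical vectors fail at $1$. We show that, for noise-stable algorithms, the answer is
$$2\log 2-1=0.3862\ldots .$$
Above this level, a stable greedy procedure finds a failing vector in $O(mn)$ operations. Below it, every noise-stable algorithm succeeds with probability tending to zero. So there is a range of sparsities in which counterexamples exist but no such algorithm finds one. The lower bound is not claimed for all polynomial-time algorithms.

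*Keywords:* Basis pursuit; Equivalence breakdown point; Null space property; Noise stability; Overlap gap property

## 1. Introduction

A guarantee for all sparse vectors protects against an opponent with unlimited time to inspect the matrix. A guarantee for typical vectors protects against one who does not inspect it at all. Between them stands an opponent who sees the matrix but must compute a bad vector.

Tsaig and Donoho [1] used such an opponent to bound the breakdown point of $\ell^1$–$\ell^0$ equivalence. They fixed a support, computed the least singular vector of the corresponding columns, and took its signs. Here we ask how well any construction can do when it may choose the support too.

### 1.1. Equivalence and its breakdown

Fix $A\ge4$, and put $m=\lfloor An\rfloor$ and $L=\log A$. Let $G$ be an $n\times m$ matrix with independent $N(0,1)$ entries and columns $g_i$. The matrix $\Phi$ with columns $g_i/|g_i|$ belongs to the uniform spherical ensemble. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" refers to $n\to\infty$ with $A$ fixed.

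Given $y=\Phi\alpha_0$, consider
$$(P_1)\qquad \min\|\alpha\|_1\quad\text{subject to }\Phi\alpha=y .$$
If $\alpha_0$ has fewer than $n/2$ nonzeros, it is almost surely the sparsest solution. Whether it is the unique solution of $(P_1)$ depends only on its signs.

**Definition 1.1.** A pattern $s\in\{-1,0,1\}^m$ with support $I$ is *breaking* if some nonzero $x\in\ker\Phi$ has $\langle s,x\rangle\ge\|x_{I^c}\|_1$.

It is standard that $\alpha_0$ fails to be the unique solution of $(P_1)$ exactly when $\operatorname{sgn}\alpha_0$ is breaking [2].

Write the number of nonzeros as $\tau n/(2L)$, with $A$ large. Donoho and Tanner [3] showed that for $\tau<1/e$ there is no breaking pattern, with high probability. They also showed that the threshold for a typical pattern is $\tau=1$. The singular-vector bound of [1] corresponds to $\tau=\pi/2$, once its driving term is given the asymptotic value $(2L)^{-1/2}$.

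### 1.2. Constructive breakdown

**Definition 1.2.** An *adversary* is a sequence of measurable maps $s=s_n(G,\omega)\in\{-1,0,1\}^m$, where $\omega$ is independent auxiliary randomness. Let $G^\varepsilon=\sqrt{1-\varepsilon^2}\,G+\varepsilon G'$, with $G'$ an independent copy of $G$. The adversary is *stable* if
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1m\,E\,|s(G,\omega)-s(G^\varepsilon,\omega)|^2=0 .$$

This is noise stability in the sense of [4], and it places no limit on running time. It holds whenever the output can be approximated, to any fixed mean-square accuracy per coordinate, by polynomials of bounded degree or by maps of bounded Lipschitz constant. These are the usual models for a bounded number of steps of a gradient or message-passing method.

### 1.3. Results

Put
$$\tau_*=\int_0^1\frac{z\,dz}{2-z}=2\log2-1 .$$

**Theorem 1.** *Fix $\tau>0$ with $\tau\neq\tau_*$, and let $A\ge A_0(\tau)$.*

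(a) *If $\tau>\tau_*$, there is a deterministic stable adversary, using $O(mn)$ arithmetic operations, whose output has at most $\tau n/(2L)$ nonzeros and is breaking with high probability.*

(b) *If $\tau<\tau_*$, then for every stable adversary, the probability that its output is breaking and has at most $\tau n/(2L)$ nonzeros tends to zero.*

To see that part (b) is not vacuous we need the following complement to [3]. It is a second-moment calculation.

**Proposition 2.** *If $\tau>1/e$ and $A\ge A_0(\tau)$, then with high probability there is a breaking pattern with at most $\tau n/(2L)$ nonzeros.*

In words, for $1/e<\tau<\tau_*$ and large $A$, global equivalence has broken down. Yet $(P_1)$ still recovers, with high probability, a vector whose support and signs were chosen by a stable algorithm that saw the whole matrix.

### 1.4. Earlier work

The closest work after [1] is that of Dossal, Peyré and Fadili [5], who searched greedily for vectors that defeat $(P_1)$ and studied the outcome numerically. We know of no earlier proof that an efficient construction reaches any $\tau<1$ for large $A$, and of no earlier algorithmic lower bound in this ensemble. Computing the null space constant is NP-hard in the worst case [6]. A gap between existence and construction has been studied for grid vectors contracted by a Gaussian projection [7].

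Our lower bound follows the branching overlap gap strategy of Huang and Sellke [8,9], which has recently been applied to Lipschitz algorithms for projection pursuit [10] and for random equations [11]. From [9], and from Subag [12], we take the idea that nearly orthogonal replicas improve concentration. The use of Ramsey's theorem against stable algorithms goes back to Gamarnik and Kızıldağ [13]. What is particular to the present problem is the reduction to a nonnegative martingale, and the sharp inequality for it in Section 4.

### 1.5. Contents

Section 2 gives the construction and proves Theorem 1(a). Section 3 turns a successful stable adversary into a scalar martingale. Section 4 shows that this martingale cannot exist when $\tau<\tau_*$. Section 5 concludes, and the Appendix proves Proposition 2.

## 2. The upper bound

We use three standard Gaussian facts; see [2] for the first two.

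- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$.
- The singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
- (Gordon [14].) Let $W,g,Z,\xi$ be an independent standard Gaussian matrix, two vectors and a scalar. For compact sets of $x$ and $u$, an orthogonal projection $\Pi$, and continuous $\psi$,
$$E\min_x\max_u\{\langle u,W\Pi x\rangle+\xi|u||\Pi x|+\psi(x,u)\}\ \ge\ E\min_x\max_u\{|\Pi x|\langle g,u\rangle+|u|\langle Z,\Pi x\rangle+\psi(x,u)\}.\tag{2.1}$$

Let $\kappa(p)$ be the mean of a standard normal variable conditioned on its upper tail of probability $p$. Then $\kappa(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$.

### 2.1. A criterion for breakdown

The following is a form of the familiar inradius estimate for Gaussian polytopes [15].

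**Lemma 2.1.** *Fix $0<\theta<1$ and $A\ge A_0(\theta)$. With high probability, every $\alpha\ne0$ with $|G\alpha|\le\theta\sqrt{2L}\,\|\alpha\|_1$ has a breaking sign pattern.*

*Proof.* Let $u$ range over vectors with $n$ entries equal to $1/n$ and the rest zero. Then
$$\min_{|w|=1}\|G^Tw\|_\infty\ge\min_{|w|=1}\max_u\langle u,G^Tw\rangle .$$
The right side is $n^{-1/2}$-Lipschitz in $G$. By (2.1), its mean is at least $\kappa(1/A)-1-o(1)$. Given $\theta'\in(\theta,1)$, it therefore exceeds $\theta'\sqrt{2L}$ with high probability, once $A$ is large.

By duality, $G\alpha=G\alpha'$ for some $\alpha'$ with $\|\alpha'\|_1\le(\theta/\theta')\|\alpha\|_1$. Multiply the $i$th entries of $\alpha$ and $\alpha'$ by $|g_i|$. Since $|g_i|=\sqrt n(1+o(1))$ uniformly in $i$, the rescaled $\alpha$ does not solve $(P_1)$. ∎

### 2.2. The construction

Fix $\bar z\in(1,3/2)$ and an integer $J$. With $h=\bar z/J$ and $z_j=jh$, put
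$$a_j=2(2-z_j),\qquad \tau_j=\frac{z_jh}{2-z_j},\qquad k_j=\Big\lfloor\frac{\tau_jn}{2L}\Big\rfloor\qquad(1\le j\le J).$$
Take $J$ disjoint groups of $\lfloor m/J\rfloor$ columns. Start with $\alpha=0$, and let $v_j$ be the value of $G\alpha$ after round $j$.

> **Round $j$.** Let $u_j=v_{j-1}/|v_{j-1}|$, with $u_1=e_1$. In group $j$, select the $k_j$ columns with the most negative scores $\langle g_i,u_j\rangle$. Set $\alpha_i=a_j$ on these columns.

The output is $\operatorname{sgn}\alpha$, and the cost is $O(mn)$ operations. Each round adds $\ell^1$ mass while cancelling part of the current image $G\alpha$.

### 2.3. Derivation of the upper bound

Given the earlier rounds, the scores in group $j$ are independent standard normals. They are also independent of the components of the columns orthogonal to $u_j$. The selected scores have average $-\kappa(p_j)+o_P(1)$, where $p_j=J\tau_j/(2AL)$. The orthogonal components of the selected columns have a sum of squared length $k_jn(1+o_P(1))$.

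Hence $\sqrt{2L}\,|v_j|/n$ converges in probability to a positive constant. As $A\to\infty$ we have $\kappa(p_j)/\sqrt{2L}\to1$, so this constant tends to $r_j$, where $r_0=0$ and
$$r_j^2=(r_{j-1}-a_j\tau_j)^2+a_j^2\tau_j=(r_{j-1}-2z_jh)^2+4\varphi(z_j)h,\qquad\varphi(z)=z(2-z).$$

Since $(\varphi^2)'=4\varphi-4z\varphi$, the numbers $\varphi(z_j)$ satisfy this recursion up to $O(h^2)$. For $r,\varphi,b\ge0$ one has
$$(r-b)^2\le(\varphi-b)^2+(r^2-\varphi^2)_++b^2,$$
as is seen by treating $r\ge\varphi$ and $r<\varphi$ separately. Induction gives $r_j^2\le\varphi(z_j)^2+O(jh^2)$. In particular $r_J^2\le1+O(h)$.

On the other hand,
$$\frac{2L}{n}\|\alpha\|_1\to\sum_j2z_jh\ge\bar z^2>1,\qquad \sum_j\tau_j=\int_0^{\bar z}\frac{z\,dz}{2-z}+O(h).$$
Given $\tau>\tau_*$, choose $\bar z$ close to $1$, and then $J$ large, so that $\sum\tau_j<\tau$ and $r_J<\bar z^2$. For large $A$, Lemma 2.1 shows that the output is breaking with high probability.

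It remains to check stability. Run the procedure on $G$ and on $G^\varepsilon$, marking the second run with primes. Suppose that before round $j$ the selections differ in $o_\varepsilon(1)m$ places with high probability, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.

With high probability both matrices have norm at most $2\sqrt m$, and $\|G-G^\varepsilon\|\le4\varepsilon\sqrt m$. So $|v_{j-1}-v'_{j-1}|=o_\varepsilon(1)n$. For $j>1$, $|v_{j-1}|$ is of order $n$. Thus $|u_j-u_j'|=o_\varepsilon(1)$, and the two score vectors differ by $o_\varepsilon(1)\sqrt m$ in norm.

Both score vectors have asymptotically normal empirical distributions, and both selection cutoffs converge to the same normal quantile. Outside $o_\varepsilon(1)m$ indices, the two scores therefore lie on the same side of their cutoffs. Induction on $j$ completes the proof of Theorem 1(a). ∎

## 3. From an adversary to a martingale

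Throughout this section $A$, $\tau\in(0,\tau_*)$ and $\gamma\in(0,1/4)$ are fixed, and $k=\lfloor\tau n/(2L)\rfloor\le n/4$.

### 3.1. A stable certificate

**Lemma 3.1.** *There is $c_0=c_0(A,\gamma)>0$ with the following property. Every stable adversary $s$ determines a vector $x=x(G,\omega)\in\ker G$, with $|x|\le1$, such that*
$$\lim_{\varepsilon\downarrow0}\limsup_nE|x(G,\omega)-x(G^\varepsilon,\omega)|^2=0.\tag{3.1}$$
*Outside an event of probability $o(1)$, if $s$ is breaking and has at most $k$ nonzeros, then*
$$\|x\|_1\ge c_0\sqrt m,\quad\text{and the $k$ largest entries of $x$ carry at least }(\tfrac12-\gamma)\|x\|_1.\tag{3.2}$$

*Proof.* We first show that, for some $c_1=c_1(A)>0$, with high probability
$$\|u_{I^c}\|_1\ge c_1\sqrt m\,|u|\qquad(u\in\ker G,\ |I|\le n/4).\tag{3.3}$$
For a fixed unit vector $w$, $P(|Gw|\le2t\sqrt n)\le(Ct)^n$. The unit vectors with at most $n/2$ nonzeros have a $t/(2\sqrt A)$-net of size at most $2^m(5\sqrt A/t)^{n/2}$. For small $t=t(A)$, it follows that with high probability $|Gw|\ge t\sqrt n$ for all of them.

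Enlarge $I$ to a set $I'$ of size $\lfloor n/2\rfloor$ by adding the largest remaining entries of $u$. Then $t\sqrt n|u_{I'}|\le2\sqrt m|u_{I'^c}|$ and $|u_{I'^c}|\le\|u_{I^c}\|_1/\sqrt{n/5}$. These give (3.3).

Now put
$$f_s(x)=\frac1{2\sqrt m}\Big(\sum_i(1-|s_i|)|x_i|-(1+\gamma)\langle s,x\rangle\Big),$$
and let $x$ minimize $q_s(x)=f_s(x)+|x|^2/2$ over $\ker G$. The function $f_s$ is convex, positively homogeneous and $1$-Lipschitz. Therefore
$$f_s(x)\le0,\qquad |x|=\max\{(-f_s(u))_+:u\in\ker G,\ |u|=1\}\le1 .$$

Suppose $s$ is breaking, with support $I$ of size at most $k$. Rescaling by the column lengths gives a unit vector $u\in\ker G$ with $\langle s,u\rangle\ge\|u_{I^c}\|_1-o(\sqrt m)$. By (3.3), $|x|\ge\gamma c_1/2-o(1)$. Using (3.3) again, $\|x\|_1\ge c_0\sqrt m$ with $c_0=\gamma c_1^2/3$. Also $f_s(x)\le0$ gives $\|x_{I^c}\|_1\le(1+\gamma)\|x_I\|_1$. This proves (3.2).

For stability, let primes refer to $G^\varepsilon$, and let $\Pi,\Pi'$ be the projections onto the two kernels. On the unit ball, $q_s$ and $q_{s'}$ are $2$-Lipschitz and differ by at most $\frac32|s-s'|/\sqrt m$. Strong convexity and $q_{s'}(x')\le q_{s'}(\Pi'x)$ give
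$$\tfrac12|\Pi x'-x|^2\le q_s(\Pi x')-q_s(x)\le4\|\Pi-\Pi'\|+3|s-s'|/\sqrt m .$$
With high probability the singular values of both matrices lie in $[\sqrt m/3,2\sqrt m]$, so $\|\Pi-\Pi'\|=O(\varepsilon)$. This proves (3.1). ∎

From now on, suppose that (3.2) has probability bounded away from zero along an infinite sequence of $n$. All limits are taken along subsequences of it.

### 3.2. A tree of certificates

We will split the rows into blocks $B_0,\dots,B_N$ and resample every block except $B_0$. Given one copy of block $0$ and $K$ copies of each other block, an index $\nu\in[K]^N$ specifies a matrix $G^\nu$.

For vectors $x^\nu\in\ker G^\nu$, let $x_j^\nu$ be their average over $\nu_{j+1},\dots,\nu_N$. Put
$$\Delta_j^\nu=x_j^\nu-x_{j-1}^\nu,\qquad q_j=\operatorname{ave}_\nu|x_j^\nu|^2 .$$
Note that $x_j^\nu$ is annihilated by blocks $0,\dots,j$ of $G^\nu$.

**Lemma 3.2.** *Given $\eta>0$, there are $N$ and, along a subsequence, partitions $B_0,\dots,B_N$ with $|B_0|=O(1)$, for which the following holds. For each $K\ge2$ and $0<\xi\le1/K$ there is an integer $M$ as follows. Draw block $0$ once and each other block $M$ times, independently. With probability bounded away from zero, we can select $K$ copies of each resampled block, and vectors $x^\nu\in\ker G^\nu$ of norm at most $1$ satisfying (3.2), so that:*

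(i) $q_j-q_{j-1}\le\eta^2$ *for* $1\le j\le N$;

(ii) $|x_j^\nu|^2$ *and* $|\Delta_j^\nu|^2$ *are within* $4\xi$ *of* $q_j$ *and* $q_j-q_{j-1}$ *respectively;*

(iii) *for fixed $\nu_1,\dots,\nu_{j-1}$, the matrix whose columns are the $K$ vectors $\Delta_j^\nu$ has norm at most $2$.*

*Proof.* **Choice of blocks.** Expand $x$ in Hermite polynomials of $G$. Its part of degree $d$ contributes $2(1-(1-\varepsilon^2)^{d/2})$ times its mean square to the expectation in (3.1). So the truncation $y$ of $x$ at a large constant degree $D$ makes $\limsup E|x-y|^2$ as small as we wish.

By Markov's inequality we can then fix $\omega=\omega_n$, and a constant $p>0$, so that (3.2) has probability at least $p$ while $P(|x-y|>\eta/4)\le p/4$.

Let $E_B$ denote integration over the rows in $B$. The row influences $E|y-E_{\{a\}}y|^2$ sum to at most $D$. Given $\theta>0$, put the rows of influence exceeding $\theta$ into $B_0$. Split the others into at most $D/\theta+1$ blocks, each of total influence at most $2\theta$. Along a subsequence the number $N$ of these blocks is constant.

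Hypercontractivity gives $E|f|^4\le9^D(E|f|^2)^2$ for a vector-valued Gaussian polynomial $f$ of degree at most $D$ [16]. Hence
$$\sum_{j=1}^NE|y-E_{B_j}y|^4\le2\cdot9^DD\theta .$$
For small $\theta$, there is thus an event $\Omega$ of probability at least $p/2$ on which (3.2) holds and $|x-E_{B_j}y|\le\eta/2$ for all $j\ge1$. If two matrices in $\Omega$ differ only in one block $B_j$ with $j\geq1$, their certificates differ by at most $\eta$.

**Choice of copies.** Apply Jensen's inequality to one block at a time. It shows that all $M^N$ assembled matrices lie in $\Omega$ with probability at least $(p/2)^{M^N}$. On that event $|\Delta_j^\nu|\le\eta$ for any selection of copies, since $\Delta_j^\nu$ is an average of differences in which only block $j$ changes. This gives (i).

Color each $2\times\dots\times2$ sub-box of $[M]^N$ by the Gram matrix of its $2^N$ certificates, rounding entries to intervals of length $\xi$. The product Ramsey theorem [17] says that, for $M$ large in terms of $N$, $K$ and the number of colors, some box of side $K+1$ has all these sub-boxes of one color.

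Discard its last index in each direction, so that any remaining index can serve as the lower end of a pair. In the resulting box, $\langle x^\nu,x^{\nu'}\rangle$ is determined to within $\xi$ by the signs of the differences $\nu_j-\nu_j'$.

Now average over the coordinates after $j$. If $\nu$ and $\nu'$ agree before coordinate $j$, then $\langle x_j^\nu,x_j^{\nu'}\rangle$ is determined to within $\xi$ by the sign of $\nu_j-\nu'_j$. By symmetry, it is determined by whether $\nu_j=\nu_j'$. So $|x_j^\nu|^2$ and $\langle x_j^\nu,x_{j-1}^\nu\rangle$ vary by at most $\xi$ with $\nu$, which gives (ii).

Finally, the Gram matrix of $K$ siblings $x_j^\nu$ is within $K\xi\le1$, in norm, of a matrix $(q-q')\mathrm{Id}+q'\mathbf 1\mathbf 1^T$ with $|q|,|q'|\le1$. Centering the siblings removes the second term, and (iii) follows. ∎

### 3.3. The cost of one step

An increment in the tree must preserve the old equations and satisfy the new ones. We show that this forces it to be spread over many coordinates.

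Let $\mathcal P$ be a partition of $[m]$, and let $y^{\mathcal P}$ be the vector $y$ sorted within each class. With $Z$ standard Gaussian, define
$$\operatorname{wid}_{\mathcal P}(y)=E\langle Z^{\mathcal P},y^{\mathcal P}\rangle .$$
The rearrangement inequality gives
$$\langle Z,y\rangle\le\operatorname{wid}_{\mathcal P}(y)+|y|\,|Z^{\mathcal P}-EZ^{\mathcal P}|.\tag{3.4}$$
The variances of the order statistics of $l$ normal variables sum to $o(l)$, because their empirical distribution converges in mean-square transport distance. So $E|Z^{\mathcal P}-EZ^{\mathcal P}|=o(\sqrt m)$, uniformly over partitions with a bounded number of classes.

**Lemma 3.3.** *Given $R$ and $\varepsilon>0$, the following holds for all large fixed $K$. Let $O$ be $a\times m$ and $H_1,\dots,H_K$ be $d\times m$ independent Gaussian matrices, with $1\le a+d\le n$. With high probability,*
$$\frac1K\sum_r\operatorname{wid}_{\mathcal P}(\Delta_r)\ \ge\ \frac1K\sum_r\sqrt{a|\Delta_r|^2+d|v+\Delta_r|^2}-\varepsilon\sqrt m$$
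*simultaneously for all $\mathcal P$ with at most $R$ classes, all $|v|\le1$, and all $\Delta_1,\dots,\Delta_K$ satisfying*
$$\|[\Delta_1\cdots\Delta_K]\|\le2,\qquad O\Delta_r=0,\qquad H_r(v+\Delta_r)=0 .$$

*Proof.* Fix $\mathcal P$ and $v$, and put
$$\psi_H(\Delta)=\big|\big(O\Delta,\,H(v+\Delta)\big)\big|+\operatorname{wid}_{\mathcal P}(\Delta)-\sqrt{a|\Delta|^2+d|v+\Delta|^2}.$$
We claim that $E\min_{|\Delta|\le2}\psi_H(\Delta)\ge-o(\sqrt m)$, uniformly in $\mathcal P$, $v$, $a$ and $d$.

Write $v=|v|e$ with $|e|=1$, and $\Delta=\Delta'+te$ with $\Delta'\perp e$. Condition on $Oe$ and $He$, and apply (2.1) with $\Pi$ the projection onto $e^\perp$ and $u$ on the unit sphere. At a cost of $O(1)$, this replaces the first term of $\psi_H$ by
$$\big|\big(|\Delta'|g_O+tOe,\ \ |\Delta'|g_H+(|v|+t)He\big)\big|+\langle Z,\Delta'\rangle,$$
where $g_O,g_H,Z$ are independent Gaussian vectors.

The two-column matrices $[g_O,Oe]$ and $[g_H,He]$ have least singular values at least $\sqrt a$ and $\sqrt d$, up to errors of bounded mean. So the displayed norm is at least $\sqrt{a|\Delta|^2+d|v+\Delta|^2}$, up to such an error, uniformly in $\Delta$. Also $|\langle Z,\Delta'-\Delta\rangle|\le2|\langle Z,e\rangle|$. Applying (3.4) to $-Z$ proves the claim.

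Let $F_{\mathcal P,v}$ be the minimum of $K^{-1}\sum_r\psi_{H_r}(\Delta_r)$ subject only to $\|[\Delta_1\cdots\Delta_K]\|\le2$. By the claim, its mean is at least $-o(\sqrt m)$.

Perturbing $O,H_1,\dots,H_K$ by matrices $E_0,\dots,E_K$ changes $F_{\mathcal P,v}$ by at most
$$\frac1K\sum_{r=1}^K\big(|E_0\Delta_r|+3\|E_r\|_F\big)\le\frac4{\sqrt K}\Big(\sum_{r=0}^K\|E_r\|_F^2\Big)^{1/2}.$$
Thus, for large $n$,
$$P\big(F_{\mathcal P,v}<-2\varepsilon\sqrt m/3\big)\le e^{-K\varepsilon^2m/288}.$$
There are at most $R^m$ partitions, and the unit ball has an $\varepsilon/9$-net of size $(1+18/\varepsilon)^m$. For large $K$ we may take a union bound over both. On the high-probability event that all $\|H_r\|\le2\sqrt m$, the function $F_{\mathcal P,v}$ is $3\sqrt m$-Lipschitz in $v$. Hence $F_{\mathcal P,v}\ge-\varepsilon\sqrt m$ for all $\mathcal P$ and $v$, which implies the lemma. ∎

Take $\eta=c_0$ in Lemma 3.2, which fixes $N$ and the blocks. Given $R$ and $\varepsilon$, choose $K$ from Lemma 3.3, then $\xi=\min(1/K,\varepsilon^2)$, and then $M$. There are only boundedly many ways to select copies of the blocks. So with high probability Lemma 3.3 holds at every possible node, with $O$ the earlier blocks and $H_1,\dots,H_K$ the copies of block $j$.

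This event intersects the event of Lemma 3.2 for large $n$. Put $t_j=(|B_0|+\dots+|B_j|)/m$. We obtain a deterministic tree such that, at every node and for every $\mathcal P$ with at most $R$ classes,
$$\operatorname{ave}_{\nu_j}\frac{\operatorname{wid}_{\mathcal P}(\Delta_j^\nu)}{\sqrt m}\ \ge\ \sqrt{t_jq_j-t_{j-1}q_{j-1}}-4\varepsilon.\tag{3.5}$$

### 3.4. Passage to a single coordinate

Choose $\nu\in[K]^N$ and $i\in[m]$ uniformly, and put $X=\sqrt m\,x_i^\nu$. Let $S$ be the event that $i$ indexes one of the $k$ largest entries of $x^\nu$. Define
$$Y_j^\pm=E[X_\pm\mid i,\nu_1,\dots,\nu_j],\qquad X_j=Y_j^+-Y_j^-=\sqrt m\,(x_j^\nu)_i .$$
Here $X_\pm$ are the positive and negative parts of $X$. Set $X_{-1}=0$ and $q_{-1}=0$.

We adjoin variables $Z_1,\dots,Z_N$ recursively. The *history* before step $j$ is the list
$$(Y^\pm_0,\dots,Y^\pm_{j-1},Z_1,\dots,Z_{j-1}).$$
Divide its range into cubes of side $\varepsilon$ covering a centered box of side $2/\varepsilon$, and one remaining cell. The number of cells is bounded by some $R=R(N,\varepsilon)$, which is the value we use in (3.5).

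Group the coordinates $i$ according to the cell of their history. This gives a partition $\mathcal P$ that does not depend on $\nu_j$. Draw a fresh standard Gaussian vector. Permute it within each class so that it is ordered like $\Delta_j^\nu$, and let $Z_j$ be its $i$th entry.

Given the cell of the history, $Z_j$ is a uniformly chosen entry of a fresh Gaussian sample, and so is exactly $N(0,1)$. Moreover $E[(X_j-X_{j-1})Z_j]$ is the mean of the left side of (3.5). The $Y^\pm$ remain martingales, since the fresh vectors are independent of $(i,\nu)$.

Now let $\varepsilon\to0$, taking $n$ large enough at each stage. Pass to a subsequence along which the $q_j$, the $t_j$, and the joint law of $(Y^\pm,Z,1_S)$ converge. We keep the same letters for the limit, and use the filtration generated by $(Y^\pm,Z)$.

All variables are bounded in $L^2$, and the $Z_j$ are bounded in $L^4$. So the martingale property, first moments, and expectations of the products $Y^\pm_lZ_j$ pass to the limit. Testing against continuous, compactly supported functions of the history shows that, in the limit, $Z_j$ is standard normal and independent of the past. We also retain $Y_N^+Y_N^-=0$, and we have $t_0=0$ and $t_N=1/A$. By (3.2),
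$$\mu:=E|X_N|\ge c_0,\qquad E[|X_N|;S]\ge(\tfrac12-\gamma)\mu,\qquad P(S)=\frac{\tau}{2AL}.\tag{3.6}$$

By (3.5), $(E[X_jZ_j])^2\ge t_jq_j-t_{j-1}q_{j-1}$. Summing over $j>s$ gives at least $(q_N-q_s)/A$, and gives at least $q_N/A$ when $s=0$. By Fatou's lemma, $E(X_N-X_{s-1})^2\le q_N-q_{s-1}$. With Lemma 3.2(i), we conclude that
$$\frac1A\,E(X_N-X_{s-1})^2\le c_0^2+\sum_{j>s}\big(E[X_jZ_j]\big)^2\qquad(0\le s\le N).\tag{3.7}$$

In words, variance created at any step has to be paid for by correlation with Gaussian noise at *later* steps.

## 4. The lower bound

### 4.1. A martingale inequality

**Lemma 4.1.** *Let $(Y_j,\mathcal F_j)_{0\le j\le N}$ be a nonnegative square-integrable martingale of mean $1$, and put $Y_{-1}=0$. For $1\le j\le N$, let $Z_j$ be standard normal, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Put $b_j=E[Y_jZ_j]$. Suppose that*
$$\delta\,E(Y_N-Y_{s-1})^2\le1+\sum_{j>s}b_j^2\qquad(0\le s\le N).\tag{4.1}$$
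*If $0<\gamma<1/4$ and an event $S$ has $E[Y_N;S]\ge\frac12-\gamma$, then*
$$P(S)\ge\Big(\frac{(\tau_*-\gamma)^2}{\tau_*}-o(1)\Big)\frac{\delta}{2\log(1/\delta)} .$$
*Here $o(1)\to0$ as $\delta\to0$, uniformly in $N$ and in the process.*

*Proof.* Put $\ell=\log(1/\delta)$ and $\Lambda=\sqrt\ell/\delta$. We may assume $P(S)\le\delta/\ell$. Let $T$ be the first $j$ with $Y_j>\Lambda$, and let $T=N+1$ if there is none. The maximal inequality gives $P(T\le N)\le1/\Lambda$.

Let $Q$ be the probability measure with density $Y_N$, and put $F_j=2Q(T<j)$. Using independent randomness, choose $U$ uniformly between $F_T$ and $F_{T+1}$. Under $Q$, the variable $U$ is uniform on $[0,2]$, and $\{T\ge j\}=\{U>F_j\}$ almost surely.

On $(0,2]$ define
$$w(u)=\frac2{\sqrt{u\wedge1}}-1,\qquad\lambda(u)=\big(2-\sqrt{u\wedge1}\big)^{-2},$$
with $\lambda(0)=1/4$. The function $\lambda$ is nondecreasing, with values in $[1/4,1]$. Direct integration gives
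$$\lambda(u)\int_u^2w\le1,\qquad\int_0^1\sqrt\lambda=2\tau_*,\qquad\int_0^2\frac1w=4\tau_*.\tag{4.2}$$
Put $\lambda_j=\lambda(F_j)$ and $V=\sum_{j=1}^N\lambda_jb_j^2$. The case $s=0$ of (4.1) gives $\delta EY_N^2\le1+4V$. We now bound $V$ from both sides.

**Concentration on $S$ makes $V$ large.** Multiply (4.1) by $\lambda_1$ when $s=0$, and by $\lambda_{s+1}-\lambda_s$ when $s\ge1$. Summing over $s$,
$$\delta\sum_{j=0}^N\lambda_{j+1}E(Y_j-Y_{j-1})^2\le1+V .$$
Keep only the terms with $j\ge T$. By orthogonality of the increments, the left side is at least
$$\delta E\big[\lambda_{T+1}(Y_N-Y_{T-1})^2;\,T\le N\big]\ \ge\ \delta E\big[\lambda(U)(Y_N-\Lambda)_+^2\big].$$

Since $Q(S)\ge\frac12-\gamma$ and $\lambda$ is nondecreasing,
$$E_Q[\sqrt{\lambda(U)};S]\ge\tfrac12\int_0^{1-2\gamma}\sqrt\lambda\ \ge\ \tau_*-\gamma .$$
The Cauchy–Schwarz inequality now yields
$$\sqrt{P(S)(1+V)/\delta}\ \ge\ E\big[\sqrt{\lambda(U)}\,(Y_N-\Lambda)_+;S\big]\ \ge\ \tau_*-\gamma-\ell^{-1/2}.\tag{4.3}$$

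**Gaussian tails keep $V$ small.** Assume $V>0$. Put $\zeta_j=\lambda_jb_j$, and
$$B_t=\sum_{j\le t\wedge N}\zeta_jZ_j,\qquad V_t=\sum_{j\le t\wedge N}\zeta_j^2\le V .$$
We have $V=\sum_j\zeta_jE[(Y_j-Y_{j-1})Z_j]$. Split each expectation according to the event $\{T\ge j\}\in\mathcal F_{j-1}$.

The parts on $\{T\ge j\}$ sum to $E_QB_T$. On the complement, $E[Z_j^2;T<j]\le1/\Lambda$, so Cauchy–Schwarz bounds the remaining parts by $\sqrt{V\,EY_N^2/\Lambda}$. Thus
$$V\le E_QB_T+\ell^{-1/4}\sqrt{V(1+4V)}.\tag{4.4}$$

Let $J=\lceil\ell\rceil$ and $\Gamma=\max_tB_t/\sqrt{V_t+V/J}$. Group the times $t$ according to which of $J$ equal subintervals of $[0,V]$ contains $V_t$. The exponential maximal inequality, applied to each group, gives $P(\Gamma>z)\le Je^{-z^2/2}$ for $z>0$.

With $z_0^2=2\ell+4\log\ell$, it follows that $E(\Gamma-z_0)_+^2\le4\delta/\ell$. Hence
$$E_Q(\Gamma-z_0)_+\le\sqrt{EY_N^2\cdot4\delta/\ell}\le2\sqrt{(1+4V)/\ell},$$
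and so
$$E_QB_T\le z_0E_Q\sqrt{V_T}+z_0\sqrt{V/J}+2\sqrt{2V(1+4V)/\ell}.\tag{4.5}$$

Finally, by Cauchy–Schwarz and (4.2),
$$\big(E_Q\sqrt{V_T}\big)^2\le E_Q\Big[\frac1{w(U)}\Big]\,E_Q[w(U)V_T]=2\tau_*\sum_j\frac{\zeta_j^2}2\int_{F_j}^2w\ \le\ \tau_*\sum_j\frac{\zeta_j^2}{\lambda_j}=\tau_*V .$$
Insert this into (4.5) and (4.4), and divide by $\sqrt V$. The result is $V\le(2\tau_*+o(1))\ell$. Together with (4.3), this proves the lemma. ∎

The weight $\lambda$ comes from the construction of Section 2. There, the coefficient in use when the scaled $\ell^1$ mass has reached $u=z^2$ is $2(2-z)$, which equals $2/\sqrt{\lambda(u)}$.

### 4.2. Derivation of the lower bound

Given $\tau<\tau_*$, choose $\gamma\in(0,1/4)$ with $(\tau_*-\gamma)^2/\tau_*>\tau$. Suppose that Theorem 1(b) fails for some $A$ and some stable adversary. Section 3 then supplies a process satisfying (3.6) and (3.7).

Let $\sigma$ be an independent uniform sign, known at time $0$. Put
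$$Y_j=\frac{2Y_j^\sigma}{\mu},\qquad\tilde Z_j=\sigma Z_j,\qquad\tilde S=S\cap\{\sigma X_N>0\}.$$
Then $EY_N=1$, $E[Y_j\tilde Z_j]=E[X_jZ_j]/\mu$, and $E[Y_N;\tilde S]\ge\frac12-\gamma$.

Because $Y_N^+Y_N^-=0$,
$$E\big[(Y_N^+-Y_{s-1}^+)(Y_N^--Y_{s-1}^-)\big]=-E[Y_{s-1}^+Y_{s-1}^-]\le0,$$
where $Y^\pm_{-1}=0$. Therefore
$$E(Y_N-Y_{s-1})^2\le\frac2{\mu^2}\,E(X_N-X_{s-1})^2 .$$
Since $\mu\ge c_0$, inequality (3.7) becomes (4.1) with $\delta=1/(2A)$.

On the other hand, $P(\tilde S)\le P(S)/2=\tau\delta/(2\log A)$. This contradicts Lemma 4.1 once $A$ exceeds a bound depending only on $\tau$. Theorem 1(b) follows. ∎

## 5. Conclusions

We have located a constructive breakdown point, lying strictly between the global and individual ones. For stable adversaries in the uniform spherical ensemble it is
$$\big(\log2-\tfrac12+o(1)\big)\,\frac{n}{\log(m/n)},$$
where $n\to\infty$ first and then $m/n\to\infty$. A single pass through the columns, with a decreasing schedule of coefficients, attains it. The freedom to revisit columns, to use both signs, or to spend unlimited time does not improve the constant, as long as the procedure remains stable.

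We have not determined the constructive breakdown point at a fixed, moderate value of $m/n$. Nor have we excluded an unstable polynomial-time algorithm that works for $1/e<\tau<\tau_*$.

## Appendix

We prove Proposition 2. We may assume $\tau<1$. Choose $1/e<\theta<\theta'<\tau$, and put $I=\theta-1-\log\theta$. Then $I<\theta<\tau$.

Let $k=\lfloor\tau n/(2L)\rfloor$, and take $k$ disjoint groups of $M=\lfloor m/k\rfloor\ge A$ columns. Consider the $M^k$ vectors $\alpha$ with one entry equal to $1$ in each group and zeros elsewhere. Let $\mathcal N$ count those with $|G\alpha|^2\le\theta nk$. The chi-squared lower tail gives
$$E\mathcal N=M^ke^{-nI/2+o(n)} .$$

Suppose that $\alpha$ and $\alpha'$ agree in $\rho k$ groups. Put $t=1/\theta-1$ and $a_\pm=(1-\rho/2)(1\pm\rho)$. Chernoff's bound for $|G\alpha|^2+|G\alpha'|^2$ shows that both vectors are counted with probability at most
$$\exp\Big\{\frac n2\Big[(2-\rho)t\theta-\log(1+ta_+)-\log(1+ta_-)\Big]\Big\}.$$

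Now $a_++a_-=2-\rho$. Also $a_+^2+a_-^2\le2-\rho$, because
$$(1-\rho/2)(1+\rho^2)=1-\rho(1-\rho)^2/2\le1 .$$
The function $a\mapsto\log(1+ta)/a$ is convex and decreasing. Jensen's inequality, with weights proportional to $a_\pm$, therefore gives
$$\log(1+ta_+)+\log(1+ta_-)\ge(2-\rho)\log(1+t).$$
So the pair probability is at most $e^{-(2-\rho)nI/2}$.

Since $I<\tau$, we have $e^{nI/(2k)}\le A\le M$ for large $n$. Hence
$$E\mathcal N^2\le M^{2k}e^{-nI}\sum_l\binom kl\Big(\frac{e^{nI/(2k)}}{M}\Big)^l\le2^kM^{2k}e^{-nI},$$
and $P(\mathcal N>0)\ge2^{-k}e^{-o(n)}$.

The function $\min_\alpha|G\alpha|/\sqrt k$ is $1$-Lipschitz in $G$. By concentration, its mean is at most $\sqrt{\theta n}+\sqrt{2k\log2+o(n)}$. For large $A$ it is therefore at most $\sqrt{\theta'n}$ with high probability. The minimizer then satisfies
$$|G\alpha|\le\big(\sqrt{\theta'/\tau}+o(1)\big)\sqrt{2L}\,\|\alpha\|_1,$$
and Lemma 2.1 shows that its sign pattern is breaking. ∎
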